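\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage[margin=1.1in]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{rulenv}[theorem]{Rule}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\dg}{\dagger}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\DeclareMathOperator{\tr}{tr}

\title[The volume of the Bakushinskii veto]{The volume of the Bakushinskii veto for monotone equations with residual degrees of freedom}
\author{Claude}
\date{Autonomous unpublished manuscript}

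\begin{document}

\begin{abstract}
Let $F$ be a continuous monotone operator defined on a whole Hilbert space, and let the right-hand side of $F(x)=y$ be perturbed by noise of unknown norm $\delta$ from a ball in an $n$-dimensional subspace. We give a parameter-choice rule for Lavrentiev regularization that does not use $\delta$, together with a computable test: at the smallest parameter, the residual must retain $n/2$ degrees of freedom. Except on a fraction $(3/4)^{n/2}$ of the ball, passing the test implies that the error is at most $\min_k\{11\,b(\alpha_k)+36\,\delta/\alpha_k\}$. Here $k$ runs over the window of the rule and $b$ is the monotone envelope of the noise-free error. No differentiability, self-adjointness, nonlinearity or source condition is needed.

We also determine how small the exceptional set can be for any method. Consider operators on $\RR^n$ that retain $d$ residual degrees of freedom, $1\le d<n$, a large oracle constant $C$, and a sufficiently long window. The optimal exceptional fraction is of order $C^{-d}$ for monotone operators and $C^{-2d}$ for linear ones, up to the $d$-th power of a factor depending only on $n/d$. A variant of the rule treats Gaussian noise of unknown level and covariance in infinite dimensions, under coercivity, singular value and Muckenhoupt-type assumptions.
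\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

\subsection{The equation and its regularization}

Let $X$ be a real separable Hilbert space and let $F:X\to X$ be continuous and \emph{monotone}, that is, $\ip{F(x)-F(x')}{x-x'}\ge0$ for all $x,x'\in X$. A solution $x^\dg$ of
\begin{equation}\label{eq:main}
F(x)=y
\end{equation}
is to be recovered from data $y^\delta$, where $\delta:=\|y^\delta-y\|$ is unknown. Fix an initial guess $\bar x$. By the Browder--Minty theorem, for every $\alpha>0$ and $z\in X$ the Lavrentiev equation
\begin{equation}\label{eq:lav}
F(x)+\alpha(x-\bar x)=z
\end{equation}
has a unique solution $x_\alpha(z)$; see \cite{hkr,taut}. We use the parameters $\alpha_k=2^{-k}\alpha_0$ and write $x_k^\delta:=x_{\alpha_k}(y^\delta)$. For differentiable $F$, the iterated method of \cite{bak-smir} approximates these elements by one Newton step each:
\begin{equation}\label{eq:iter}
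u_k=u_{k-1}-\bigl(F'(u_{k-1})+\alpha_kI\bigr)^{-1}\bigl(F(u_{k-1})-y^\delta+\alpha_k(u_{k-1}-\bar x)\bigr),\qquad u_{-1}:=\bar x .
\end{equation}

The basic error estimate is
\begin{equation}\label{eq:basic}
\|x_k^\delta-x^\dg\|\le b(\alpha_k)+\frac{\delta}{\alpha_k},\qquad
b(\alpha):=\sup_{0<\beta\le\alpha}\|x_\beta(y)-x^\dg\| .
\end{equation}
A choice of $k$ satisfies an \emph{oracle inequality} if its error is at most a constant times the smallest of these bounds. When $\delta$ is known, the balancing principle provides such a choice \cite{lepskii,hkr}.

\subsection{Parameter choice when the noise level is unknown}

The Bakushinskii veto \cite{bak} states that, for an ill-posed problem, a method that ignores $\delta$ cannot converge for all noise vectors. The analysis of heuristic rules therefore excludes some of them. For nonlinear equations the usual restriction, which goes back to Hanke and Raus \cite{hanke-raus} and to Jin and Wang \cite{jin-wang}, is
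\begin{equation}\label{eq:jw}
\|F(x)-y^\delta\|\ge\kappa\,\delta\qquad\text{for all iterates }x,
\end{equation}
with some $\kappa>0$. This condition involves $\delta$, so it cannot be checked. It also does not tell us how many noise vectors have been excluded.

Singh and Sharma \cite{ss} study \eqref{eq:iter} under \eqref{eq:jw} for potential operators with a Lipschitz derivative. They pose three problems: to prove a full oracle inequality, to remove the self-adjointness of $F'$, and to treat source conditions of order $p<1$. They also point out that their conditions on the noise and on the computational horizon cannot be certified. In their experiments the ratio in \eqref{eq:jw} stayed at or above $0.9$ for white noise, but came close to zero for some structured perturbations. This suggests a quantitative question:
\begin{center}
\emph{On what fraction of the noise vectors must a noise-level-free oracle inequality fail?}
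\end{center}

\subsection{Earlier results and the contribution of this paper}

The closest earlier results are listed below.

\begin{center}\small
\begin{tabular}{llll}
\toprule
Reference & Operator & Noise & Conclusion\\
\midrule
\cite{hkr} & monotone & $\delta$ known & rates by balancing\\
\cite{ms} & monotone, range invariance & \eqref{eq:jw} & error estimates\\
\cite{ss} & potential, Lipschitz $F'$ & \eqref{eq:jw} & oracle inequality left open\\
\cite{ssd} & discretized source problem & Gaussian, level known & rates in expectation\\
\cite{kn} & linear & Muckenhoupt condition & convergence, rates\\
\cite{br,jahn} & linear & random, level unknown & oracle-type inequalities\\
\textbf{here} & \textbf{monotone, test passed} & \textbf{outside a small set} & \textbf{oracle inequality}\\
\bottomrule
\end{tabular}
\end{center}

\smallskip
We prove the following.
\begin{itemize}
\item[(i)] \emph{Oracle inequality.} Let the noise range over a ball in an $n$-dimensional subspace. For every $F$ and every $x^\dg$, outside an exponentially small fraction of the ball, a computable trace test guarantees the oracle inequality over the window of our rule (Theorem~\ref{thm:oracle}). The constants do not depend on $F$, $x^\dg$ or $n$. For Lipschitz $F'$ this gives rates for all $0<p\le1$ without self-adjointness, provided the window reaches the a~priori parameter (Corollary~\ref{cor:rates}).
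\item[(ii)] \emph{The size of the veto.} For operators on $\RR^n$ with $d$ residual degrees of freedom, large oracle constants $C$ and long windows, the smallest exceptional fraction that any method can guarantee is of order $C^{-d}$. For linear operators it is of order $C^{-2d}$. Our rule attains both orders, up to the $d$-th power of a factor depending only on $n/d$ (Theorem~\ref{thm:veto}).
\item[(iii)] \emph{Unknown covariance.} Under the coercivity and spectral conditions of Assumption~\ref{ass:col}, a variant of the rule satisfies an oracle inequality in probability for Gaussian noise of unknown covariance, up to a factor logarithmic in the oracle index (Theorem~\ref{thm:col}).
\end{itemize}
Our rule differs from that of \cite{ss}; Remark~\ref{rem:old} explains why. It is formulated for the solutions of \eqref{eq:lav}. For the iterates \eqref{eq:iter} the bound acquires computable defect terms (Proposition~\ref{prop:newton}).

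The main new ingredient is a volume estimate (Lemma~\ref{lem:vol}). As a function of the data, the residual of \eqref{eq:lav} is monotone and nonexpansive. Adding a multiple of it to the identity gives an injective map, which expands volume wherever the Jacobian of the residual has a large trace. Hence only a small set of data can combine a large trace with a small difference between two Lavrentiev solutions. Outside that set, the difference bounds the noise level from above.

Several of the tools are classical. Differences of regularized solutions underlie the quasi-optimality principle \cite{tg}. Residual degrees of freedom are standard in variance estimation and cross-validation \cite{wahba}, and they extend to nonlinear estimators through Stein's identity \cite{stein,bz}. Changes of variables under monotone shifts are studied in \cite{uz}. The selection step is of Goldenshluger--Lepski type \cite{lepskii,gl}. Our lower bound averages Bakushinskii's observation that one data vector can have two explanations.

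\subsection{Outline and notation}

Section~\ref{sec:prelim} defines the rule, and Sections~\ref{sec:oracle}, \ref{sec:veto} and~\ref{sec:col} prove (i), (ii) and (iii). We write $e_0:=\bar x-x^\dg$ and $t_+:=\max\{t,0\}$. The letter $W$ denotes a subspace of $X$ of finite dimension $n$, with orthogonal projection $P$ and Lebesgue measure $|\cdot|$, and $B_\rho:=\{w\in W:\|w\|\le\rho\}$. For a discretized problem one takes $W=X=\RR^n$. Singular values are denoted by $s_1\ge s_2\ge\cdots$.

\section{Preliminaries and the heuristic rule}\label{sec:prelim}

The residual of \eqref{eq:lav} is
\[
r_\alpha(z):=z-F(x_\alpha(z))=\alpha\,(x_\alpha(z)-\bar x).
\]
Since $z-z'=r_\alpha(z)-r_\alpha(z')+F(x_\alpha(z))-F(x_\alpha(z'))$, monotonicity gives
\begin{equation}\label{eq:firm}
\|r_\alpha(z)-r_\alpha(z')\|^2\le\ip{r_\alpha(z)-r_\alpha(z')}{z-z'}\le\|z-z'\|^2 ,
\end{equation}
where the second inequality follows from the first. Thus $z\mapsto x_\alpha(z)$ is Lipschitz with constant $1/\alpha$, which proves \eqref{eq:basic}. Taking $z'=F(u)+\alpha(u-\bar x)$ we also obtain
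\begin{equation}\label{eq:defect}
\|x_\alpha(z)-u\|\le\alpha^{-1}\|F(u)+\alpha(u-\bar x)-z\|\qquad\text{for all }u\in X .
\end{equation}

The \emph{residual degrees of freedom} $d_\alpha(z)$ are defined as the trace of the derivative at $w=0$ of the map $W\to W$, $w\mapsto Pr_\alpha(z+w)$. By Rademacher's theorem this derivative exists almost everywhere on each translate of $W$. Where it does not exist we put $d_\alpha(z):=0$. By \eqref{eq:firm}, $0\le d_\alpha(z)\le n$. If $F$ is continuously Fr\'echet differentiable, the implicit function theorem gives
\begin{equation}\label{eq:trace}
d_\alpha(z)=\sum_{j=1}^n\ip{\alpha\bigl(F'(x_\alpha(z))+\alpha I\bigr)^{-1}w_j}{w_j}
\end{equation}
for any orthonormal basis $(w_j)$ of $W$. The operator inverted here is the one that occurs in a Newton step.

\begin{rulenv}\label{rule}
Fix a horizon $K\ge0$, an integer lag $s\ge1$, a number $\tau\ge1$ and a threshold $0<d\le n$, and put $q:=2^s$. Compute
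\begin{equation}\label{eq:dstar}
\delta_*:=\alpha_K\,\|x_{K+s}^\delta-x_K^\delta\|,\qquad m_k:=\frac{\tau\delta_*}{\alpha_k}.
\end{equation}
Let $k_*$ be the smallest minimizer over the window $\{0,\dots,K\}$ of
\begin{equation}\label{eq:theta}
\theta(k):=m_k+\sup_{k\le l\le K}\bigl(\|x_l^\delta-x_k^\delta\|-m_l\bigr)_+ ,
\end{equation}
and return $x_{k_*}^\delta$. We say that the data \emph{pass the test} if
\begin{equation}\label{eq:test}
d_{\alpha_{K+s}}(y^\delta)\ge d .
\end{equation}
The \emph{default parameters} are $s=3$, $\tau=1$ and $d=n/2$.
\end{rulenv}

\begin{remark}\label{rem:old}
The rule of \cite{ss} minimizes the residual norm divided by the regularization parameter. For linear $F$ one has $u_k=x_k^\delta$, so after the initial guess this quotient is a fixed multiple of $\|x_k^\delta-\bar x\|=\|(F+\alpha_kI)^{-1}(y^\delta-F\bar x)\|$. This quantity is nondecreasing in $k$. The minimum is therefore attained at the initial guess or after one step, whatever the noise level. For this reason we change the functional, and we use none of the estimates of \cite{ss}.
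\end{remark}

The first lemma is deterministic. It reduces the analysis of \eqref{eq:theta} to showing that $m_l$ bounds the propagated noise.

\begin{lemma}\label{lem:select}
Let $K\le\infty$. Let $u_l\in X$ and $m_l\ge0$ be arbitrary, define $\theta$ by \eqref{eq:theta} with $u_l$ in place of $x_l^\delta$, and let $k_*$ minimize $\theta$. Suppose that an index $k\le K$ and a number $b\ge0$ satisfy
\[
\|u_l-x^\dg\|\le b+m_l\qquad\text{for }k\le l\le K .
\]
Then $\|u_{k_*}-x^\dg\|\le3b+4m_k$.
\end{lemma}

\begin{proof}
For $l\ge k$ we have $\|u_l-u_k\|\le2b+m_k+m_l$. Hence $\theta(k_*)\le\theta(k)\le2b+2m_k$. If $k_*\ge k$, then
\[
\|u_{k_*}-x^\dg\|\le b+m_{k_*}\le b+\theta(k_*)\le3b+2m_k .
\]
If $k_*<k$, then $\|u_{k_*}-u_k\|\le\theta(k_*)+m_k\le2b+3m_k$, and we add $\|u_k-x^\dg\|\le b+m_k$.
\end{proof}

For smoothing operators the test is passed automatically once $n$ is large.

\begin{lemma}\label{lem:apriori}
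Let $F$ be continuously Fr\'echet differentiable with compact derivatives, and suppose that $s_{m+1}(F'(x))\le\alpha/4$ for all $x\in X$. If $n\ge4m$, then $d_\alpha(z)\ge n/2$ for all $z\in X$ and every $W$ of dimension $n$.
\end{lemma}

\begin{proof}
Put $A:=F'(x_\alpha(z))$ and $M:=A(A+\alpha I)^{-1}$. Since $\ip{Au}{u}\ge0$, we have $\|(A+\alpha I)u\|^2\ge\|Au\|^2+\alpha^2\|u\|^2$. Hence $s_j(M)\le\min\{1,s_j(A)/\alpha\}$. By \eqref{eq:trace} and Ky Fan's inequality,
\[
n-d_\alpha(z)=\sum_{j=1}^n\ip{Mw_j}{w_j}\le\sum_{j=1}^ns_j(M)\le m+\frac n4\le\frac n2 . \qedhere
\]
\end{proof}

\section{The volume estimate and the oracle inequality}\label{sec:oracle}

Define
\[
\varepsilon(n,d,q):=\inf_{t>0}\frac{(1+2t/q)^n}{(1+t)^d}.
\]
The choices $t=qd/(2n)$ and $t=2$ give, respectively,
\begin{equation}\label{eq:eps}
\varepsilon(n,d,q)\le\Bigl(\frac{2en}{qd}\Bigr)^d,\qquad
\varepsilon(n,n/2,8)\le\Bigl(\frac34\Bigr)^{n/2}.
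\end{equation}
The next lemma involves neither a solution nor exact data.

\begin{lemma}[Volume estimate]\label{lem:vol}
Let $\alpha>0$, $q>1$, $0<d\le n$, $z_0\in X$ and $\rho>0$. The set
\[
E:=\bigl\{w\in B_\rho:\ d_{\alpha/q}(z_0+w)\ge d,\quad \alpha\,\|x_{\alpha/q}(z_0+w)-x_\alpha(z_0+w)\|\le\rho\bigr\}
\]
satisfies $|E|\le\varepsilon(n,d,q)\,|B_\rho|$.
\end{lemma}

\begin{proof}
The set $E$ is Borel, because the derivative of a continuous map is a Borel function on a Borel set. Fix $t>0$ and define maps from $W$ to $W$ by
\[
R(w):=Pr_{\alpha/q}(z_0+w),\qquad Q(w):=Pr_\alpha(z_0+w),\qquad
g(w):=w+tR(w)+\frac tq\bigl(w-Q(w)\bigr).
\]

\emph{Injectivity.} By \eqref{eq:firm}, both $R$ and $I-Q$ are Lipschitz and monotone. Hence $g$ is Lipschitz and $\ip{g(w)-g(w')}{w-w'}\ge\|w-w'\|^2$. In particular $g$ is injective.

\emph{The image of $E$.} By the definition of the residual,
\[
R(w)-\frac1qQ(w)=\frac\alpha q\,P\bigl(x_{\alpha/q}(z_0+w)-x_\alpha(z_0+w)\bigr).
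\]
On $E$ this vector has norm at most $\rho/q$. Therefore
\begin{equation}\label{eq:image}
\|g(w)\|\le\Bigl(1+\frac tq\Bigr)\rho+\frac{t\rho}q=\Bigl(1+\frac{2t}q\Bigr)\rho\qquad\text{for }w\in E .
\end{equation}

\emph{The Jacobian.} At almost every $w\in E$ both $R$ and $Q$ are differentiable. Let $S$ be the symmetric part of $R'(w)$. Its eigenvalues $\lambda_1,\dots,\lambda_n$ lie in $[0,1]$ by \eqref{eq:firm}, and their sum is $d_{\alpha/q}(z_0+w)\ge d$. Write $g'(w)=H+N$ with $H$ symmetric and $N$ skew-symmetric. Since $I-Q$ is monotone, $H\ge I+tS$. The matrix $H^{-1/2}NH^{-1/2}$ is real and skew-symmetric, so $\det(I+H^{-1/2}NH^{-1/2})\ge1$. Using $1+t\lambda\ge(1+t)^\lambda$ for $0\le\lambda\le1$, we obtain
\begin{equation}\label{eq:jac}
\det g'(w)\ge\det H\ge\prod_{j=1}^n(1+t\lambda_j)\ge(1+t)^d .
\end{equation}

\emph{Conclusion.} For an injective Lipschitz map, the area formula \cite[Section~3.3]{eg} states that $|g(E)|=\int_E|\det g'|$. With \eqref{eq:image} and \eqref{eq:jac} this yields
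\[
(1+t)^d\,|E|\le|g(E)|\le(1+2t/q)^n\,|B_\rho| .
\]
It remains to take the infimum over $t$.
\end{proof}

In the first main result the noise has a component $w$ that ranges over a ball. It may also have a fixed component $\xi_0$ of arbitrary structure, such as a model error.

\begin{theorem}[Oracle inequality]\label{thm:oracle}
Let $F:X\to X$ be continuous and monotone, and let $F(x^\dg)=y$. Fix the parameters of Rule~\ref{rule}. Let $\rho>0$ and let $\xi_0\in X$ satisfy $\|\xi_0\|\le(\tau-1)\rho$. Then there is a set $E\subset B_\rho$ with
\[
|E|\le\varepsilon(n,d,q)\,|B_\rho|
\]
and the following property. If $w\in B_\rho\setminus E$ and the data $y^\delta=y+\xi_0+w$ pass the test \eqref{eq:test}, then
\begin{equation}\label{eq:twosided}
\delta/\tau\le\delta_*\le(q+1)\delta+2\alpha_Kb(\alpha_K)
\end{equation}
and
\begin{equation}\label{eq:oracle}
\|x_{k_*}^\delta-x^\dg\|\le\min_{0\le k\le K}\Bigl\{(3+8\tau)\,b(\alpha_k)+4\tau(q+1)\frac{\delta}{\alpha_k}\Bigr\}.
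\end{equation}
For the default parameters the two constants are $11$ and $36$, and $|E|\le(3/4)^{n/2}|B_\rho|$.
\end{theorem}

\begin{proof}
Let $E$ be the set of Lemma~\ref{lem:vol} with $\alpha=\alpha_K$ and $z_0=y+\xi_0$. If $w\in B_\rho\setminus E$ and the test is passed, then $\delta_*>\rho$. Since $\delta\le\|\xi_0\|+\rho\le\tau\rho$, the lower bound in \eqref{eq:twosided} follows. The upper bound holds for all data, by \eqref{eq:basic} at the indices $K$ and $K+s$.

The lower bound gives $m_l\ge\delta/\alpha_l$. By \eqref{eq:basic} and the monotonicity of $b$, Lemma~\ref{lem:select} therefore applies to every $k\le K$ with the number $b(\alpha_k)$. It yields
\[
\|x_{k_*}^\delta-x^\dg\|\le3b(\alpha_k)+4\tau\delta_*/\alpha_k .
\]
Finally, $\alpha_Kb(\alpha_K)\le\alpha_kb(\alpha_k)$, so \eqref{eq:twosided} gives $\delta_*/\alpha_k\le(q+1)\delta/\alpha_k+2b(\alpha_k)$.
\end{proof}

For $n=300$ the default exceptional fraction is already below $10^{-18}$.

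\begin{corollary}[Random noise]\label{cor:random}
Let $y^\delta=y+w$, where $w$ has a density on $W$ that is a nonincreasing function of $\|w\|$. This includes Gaussian white noise of any variance. Then the probability that the test is passed and \eqref{eq:oracle} fails is at most $\varepsilon(n,d,q)$.
\end{corollary}

\begin{proof}
The event does not depend on $\rho$, and by Theorem~\ref{thm:oracle} it occupies at most the stated fraction of every ball $B_\rho$. By the layer-cake formula, the law of $w$ is a mixture of uniform distributions on such balls.
\end{proof}

\begin{remark}[Other noise laws]
If $w$ takes values in $B_\rho$ and its density is at most $\Gamma^n/|B_\rho|$, then the probability in Corollary~\ref{cor:random} is at most $\Gamma^n\varepsilon(n,d,q)$. For $d=n/2$ and $q\ge16e\Gamma^2$ this is at most $2^{-n}$. No independence or symmetry is needed.

The normalized white noise of \cite{ss} is uniform on the sphere $\|w\|=\rho$. It is covered if all data in $y+B_\rho$ pass the test, for example by Lemma~\ref{lem:apriori}. Take $\tau=2$ and $h:=1/(2q+2)$. If \eqref{eq:oracle} fails at $w$, then $\delta_*<\rho/2$. As $\delta_*$ is $(q+1)$-Lipschitz in the data, the segment from $(1-h)w$ to $w$ then lies in $E$. The shell $(1-h)\rho\le\|w\|\le\rho$ has relative volume at least $h$, so the failure probability is at most $(2q+2)\varepsilon(n,d,q)$.
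\end{remark}

\begin{remark}[A data-driven horizon]
One may take for $K$ the largest index up to a budget $K_{\max}$ at which the test is passed. By a union bound, Theorem~\ref{thm:oracle} remains valid with the exceptional fraction multiplied by $K_{\max}+1$.
\end{remark}

\subsection{Convergence rates under source conditions}

Any bound $b(\alpha)\le c\alpha^p$ turns \eqref{eq:oracle} into the rate $O(\delta^{p/(1+p)})$, as long as $\alpha_K\le\delta^{1/(1+p)}\le\alpha_0$. Such bounds are available under range invariance or variational source conditions \cite{hkr}. With only a Lipschitz derivative, the usual approximate source argument (cf.\ \cite{taut,hkr}) gives the following.

\begin{corollary}\label{cor:rates}
Let $F'$ be Lipschitz on $X$ with constant $L$. Let $e_0=A^pv$ with $0<p\le1$, where $A:=F'(x^\dg)$ need not be self-adjoint. If \eqref{eq:oracle} holds and $\alpha_K\le\delta^{1-p/2}\le\alpha_0\le1$, then
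\[
\|x_{k_*}^\delta-x^\dg\|\le c\,\delta^{p/2},
\]
where $c$ depends only on $\tau$, $q$, $L$ and $\|v\|$.
\end{corollary}

\begin{proof}
For $\alpha\le1$ put $\beta:=\alpha^{1/(2-p)}\ge\alpha$ and $h:=(A+\beta I)^{-1}e_0$. The moment inequality $\|A^pu\|\le2\|Au\|^p\|u\|^{1-p}$ for accretive operators, applied to $u=(A+\beta I)^{-1}v$, gives $\|h\|\le2\beta^{p-1}\|v\|$. By Taylor's formula,
\[
\bigl\|F(x^\dg+\alpha h)+\alpha(x^\dg+\alpha h-\bar x)-y\bigr\|\le\alpha(\beta-\alpha)\|h\|+\tfrac12L\alpha^2\|h\|^2 .
\]
Hence \eqref{eq:defect} yields
\[
\|x_\alpha(y)-x^\dg\|\le\beta\|h\|+\tfrac12L\alpha\|h\|^2\le2\bigl(\|v\|+L\|v\|^2\bigr)\alpha^{p/(2-p)} .
\]
The right-hand side increases with $\alpha$, so it also bounds $b(\alpha)$. Now use \eqref{eq:oracle} with the first $k$ for which $\alpha_k\le\delta^{1-p/2}$.
\end{proof}

\subsection{Inexact solutions and the iterated method}

Let $F'$ be Lipschitz on $X$ with constant $L$. Let $u_0,\dots,u_{K+s}$ be any approximations of $x_0^\delta,\dots,x_{K+s}^\delta$, with the computable defects
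\[
\eta_k:=\alpha_k^{-1}\|F(u_k)+\alpha_k(u_k-\bar x)-y^\delta\| .
\]
For the iterates \eqref{eq:iter}, Taylor's formula gives $\eta_k\le L\|u_k-u_{k-1}\|^2/(2\alpha_k)$. Let $\tilde d$ be the sum \eqref{eq:trace} with $\alpha=\alpha_{K+s}$ and with the derivative taken at $u_{K+s}$. Let $k_*$ minimize \eqref{eq:theta} with $u_k$ in place of $x_k^\delta$ and with
\[
m_k:=\frac{\tau\tilde\delta}{\alpha_k}+\eta_k,\qquad
\tilde\delta:=\alpha_K\bigl(\|u_{K+s}-u_K\|+\eta_K+\eta_{K+s}\bigr).
\]

\begin{proposition}\label{prop:newton}
In the setting of Theorem~\ref{thm:oracle}, let $w\in B_\rho\setminus E$ and suppose that $\tilde d\ge d+nL\eta_{K+s}/\alpha_{K+s}$. Then for every $k\le K$,
\[
\|u_{k_*}-x^\dg\|\le(3+8\tau)b(\alpha_k)+4\tau(q+1)\frac\delta{\alpha_k}+4\eta_k+8\tau\frac{\alpha_K}{\alpha_k}(\eta_K+\eta_{K+s}).
\]
\end{proposition}

\begin{proof}
By \eqref{eq:defect}, $\|u_k-x_k^\delta\|\le\eta_k$. The resolvent identity then gives $|\tilde d-d_{\alpha_{K+s}}(y^\delta)|\le nL\eta_{K+s}/\alpha_{K+s}$. So the data pass the test, and \eqref{eq:twosided} holds. Moreover,
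\[
\delta_*\le\tilde\delta\le\delta_*+2\alpha_K(\eta_K+\eta_{K+s}).
\]
Thus $\|u_l-x^\dg\|\le b(\alpha_k)+m_l$ for $k\le l\le K$, and Lemma~\ref{lem:select} gives the claim.
\end{proof}

We do not assert that one Newton step per parameter always makes the defects small. They can be monitored, and reduced by solving \eqref{eq:lav} more accurately.

\section{Sharpness: the volume of the veto}\label{sec:veto}

We now compare Rule~\ref{rule} with all noise-level-free methods. Let $X=W=\RR^n$, $\bar x=0$ and $\alpha_0=1$. Fix an integer $d$, a horizon $K$ and an oracle constant $C$.

A \emph{method} is any Borel map $T:\RR^n\to\RR^n$. It may be tailored to $F$, but it knows neither the solution nor the noise level. Its exceptional fraction is
\[
f(F,T):=\sup_{x^\dg\in\RR^n,\ \rho>0}\ \frac1{|B_\rho|}\,
\Bigl|\Bigl\{w\in B_\rho:\ \|T(F(x^\dg)+w)-x^\dg\|>C\min_{0\le k\le K}\Bigl(b(\alpha_k)+\frac\rho{\alpha_k}\Bigr)\Bigr\}\Bigr| .
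\]
If $T$ could depend on $\rho$, then Lemma~\ref{lem:select} with $m_k=\rho/\alpha_k$ would make the exceptional set empty for $C\ge4$. So $f$ measures only the cost of not knowing the noise level.

Let $\mathcal M$ be the class of continuous monotone operators such that, for each $\alpha\ge\alpha_K/C$, one has $d_\alpha(z)\ge d$ for almost every $z$. Let $\mathcal L$ be the class of linear operators in $\mathcal M$. For either class $\mathcal F$ put
\[
V(\mathcal F):=\sup_{F\in\mathcal F}\ \inf_T f(F,T).
\]

\begin{theorem}[Volume of the veto]\label{thm:veto}
Let $1\le d<n$, $C\ge\max\{22,n/d\}$ and $2^K\ge64C^2$. Then
\begin{align}
\Bigl(\frac1{80\,C}\Bigr)^d&\le V(\mathcal M)\le\Bigl(\frac{55\,n}{d\,C}\Bigr)^d,\label{eq:VM}\\
\Bigl(\frac1{640\,C^2}\Bigr)^d&\le V(\mathcal L)\le\Bigl(\frac{2700\,n}{d\,C^2}\Bigr)^d.\label{eq:VL}
\end{align}
Both upper bounds are achieved by Rule~\ref{rule} with parameters that do not depend on $F$. The lower bound in \eqref{eq:VM} holds already for a potential operator with a Lipschitz derivative.
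\end{theorem}

\begin{proof}
\emph{Upper bound for $\mathcal M$.} Take $\tau=1$ and the largest $s$ with $4(2^s+1)\le C$. Then $C/10\le(C-4)/8<q\le C$. In particular $\alpha_{K+s}\ge\alpha_K/C$, so almost all data pass the test. Both constants in \eqref{eq:oracle} are at most $C$, and $\delta\le\rho$. Theorem~\ref{thm:oracle} and \eqref{eq:eps} give $f\le(20en/(dC))^d$.

\emph{Upper bound for $\mathcal L$.} For linear $F$ we have $x_\beta(y)-x^\dg=\beta(F+\beta I)^{-1}e_0$. By monotonicity of $F$, the norm $\|(F+\beta I)^{-1}e_0\|$ is nonincreasing in $\beta$. Hence $b(\mu\alpha)\le\mu b(\alpha)$ for $\mu\ge1$.

Let $\mu\ge2$ be the largest power of two with $11\mu\le C$. Apply the rule with $\tau=1$, with $q=\mu^2$, and with the parameters $\mu\alpha_k$ in place of $\alpha_k$. The test is made at $\alpha_K/\mu\ge\alpha_K/C$, so almost all data pass it. The bound \eqref{eq:oracle} becomes
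\[
11\,b(\mu\alpha_k)+4(\mu^2+1)\frac{\delta}{\mu\alpha_k}\le11\mu\,b(\alpha_k)+5\mu\frac\rho{\alpha_k}\le C\Bigl(b(\alpha_k)+\frac\rho{\alpha_k}\Bigr).
\]
Since $q>C^2/484$, we obtain $f\le(968en/(dC^2))^d$.

\emph{Two test operators.} Put $m:=n-d$ and $\rho_1:=1/(4C)$. Write $\RR^n=\RR^m\times\RR^d$ and consider $F(u,v):=(G(u),0)$, where $G$ is monotone and continuously differentiable. The last $d$ components of $r_\alpha(z)$ are those of $z$, so $d_\alpha\ge d$ everywhere and $F\in\mathcal M$. We choose $G$ and a number $0<t\le1/(16C)$ with the following property.
\begin{itemize}
\item[($*$)] For each $\zeta\in\RR^m$ with $\rho_1/2\le\|\zeta\|\le\rho_1$ there are a solution $x^\dg$ of $F(x)=(\zeta,0)$ and an index $k\le K$ such that $\|x^\dg\|\ge1$, $b(\alpha_k)\le\rho_1$ and $\alpha_k\ge t$.
\end{itemize}

In the linear case take $G(u):=u/(8C)$ and $t:=1/(128C^2)$. Then $x^\dg=(8C\zeta,0)$ has norm between $1$ and $2$, and $b(\alpha)\le16C\alpha$. The index with $t<\alpha_k\le2t$ lies in the window and satisfies ($*$).

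In the nonlinear case take $t:=1/(16C)=\rho_1/4$ and
\[
G(u):=\gamma(\|u\|)\frac u{\|u\|},\qquad\gamma(r):=4C\,(r-1)_+^2,\qquad G(0):=0 .
\]
This is the gradient of a convex function, and $G'$ is Lipschitz. Since $\gamma(1+\rho_1)=\rho_1$, there is $r\in(1,1+\rho_1]$ with $\gamma(r)=\|\zeta\|$. Put $x^\dg:=(r\zeta/\|\zeta\|,0)$. Then $x_\alpha(y)=(r'\zeta/\|\zeta\|,0)$, where $\gamma(r')+\alpha r'=\|\zeta\|$. If $\alpha\le\rho_1/2\le\|\zeta\|$, this equation forces $1\le r'\le r$. Thus $b(\alpha)\le\rho_1$ for $\alpha\le2t$, and again the index with $t<\alpha_k\le2t$ satisfies ($*$).

\emph{Lower bounds.} Let $T$ be any method, write $f:=f(F,T)$, and put
\[
U:=\{z\in B_{\rho_1}:\ \|T(z)\|>1/4\}.
\]
For $x^\dg=0$ we have $b=0$. With $\rho=\rho_1$ and $k=0$, the permitted error is $C\rho_1=1/4$. Hence
\begin{equation}\label{eq:U1}
|U|\le f\,|B_{\rho_1}| .
\end{equation}
Next let $\zeta$ belong to the shell $Z:=\{\zeta\in\RR^m:\rho_1/2\le\|\zeta\|\le(1-t)\rho_1\}$. Take $x^\dg$ from ($*$) and $\rho=t\rho_1$. The permitted error is at most $C(\rho_1+\rho_1)=1/2$, so $\|T(z)\|\ge1/2$ whenever the method succeeds at $z$. The ball $(\zeta,0)+B_{t\rho_1}$ lies in $B_{\rho_1}$. Therefore
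\begin{equation}\label{eq:U2}
\bigl|U\cap\bigl((\zeta,0)+B_{t\rho_1}\bigr)\bigr|\ge(1-f)\,t^n\,|B_{\rho_1}| .
\end{equation}
We integrate \eqref{eq:U2} over $Z$. For a fixed $z\in U$, the points $\zeta$ that contribute lie in an $m$-dimensional ball of radius $t\rho_1$. Fubini's theorem and \eqref{eq:U1} thus give $(1-f)t^n\bigl((1-t)^m-2^{-m}\bigr)\le ft^m$, that is,
\begin{equation}\label{eq:flower}
f\ge(1-f)\,t^d\bigl((1-t)^m-2^{-m}\bigr).
\end{equation}
Since $t\le1/4$ and $m\ge1$, we have $2^{-m}\le\frac23(1-t)^m$. Since $tm\le n/(16C)\le d/16$, we also have $(1-t)^m\ge e^{-2tm}\ge e^{-d/8}$. So $f\ge\frac13(1-f)(te^{-1/8})^d$, and consequently
\[
f\ge\tfrac14\,(te^{-1/8})^d\ge(t/5)^d .
\]
The two values of $t$ give the two lower bounds.
\end{proof}

For $n/2\le d<n$, Theorem~\ref{thm:veto} says that $V(\mathcal M)^{1/d}\asymp C^{-1}$ and $V(\mathcal L)^{1/d}\asymp C^{-2}$, with absolute constants. Nonlinearity therefore halves the exponent. The reason is that a nonlinear bias can drop abruptly as $\alpha$ decreases, whereas a linear bias decreases at most in proportion to $\alpha$.

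\begin{remark}[Some test is necessary]
The derivation of \eqref{eq:flower} also applies to $F=I/(8C)$, with $d=0$, $m=n$ and arbitrarily small $t$. It gives $f\ge1/3$ for every method. Without a restriction such as \eqref{eq:test}, the exceptional fraction cannot be made small, however large $n$ and $C$ are.
\end{remark}

\section{Gaussian noise with unknown covariance}\label{sec:col}

Let $X$ be infinite-dimensional and let $y^\delta=y+\xi$, where $\xi$ is a centred Gaussian element with covariance $\sigma^2\Sigma$. The operator $\Sigma$ is of trace class, with eigenvalues $\nu_1\ge\nu_2\ge\dots>0$. Neither $\sigma>0$ nor $\Sigma$ is known. In this model $\delta/\alpha$ can greatly overestimate the propagated noise, so we estimate that noise separately at each parameter.

\begin{rulenv}\label{rule2}
Let $K\le\infty$. Choose $k_*$ as the smallest minimizer of \eqref{eq:theta} with
\[
m_k:=\tau_k\,\|x_{k+3}^\delta-x_k^\delta\|,\qquad\tau_k:=1+\log(k+1).
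\]
\end{rulenv}

The rule uses none of the objects in the following assumption.

\begin{assumption}\label{ass:col}
The operator $F$ is continuously Fr\'echet differentiable with compact derivatives. There are a bounded self-adjoint operator $D\ge0$, integers $n_k\ge k+1$ divisible by $4$, and a constant $H>0$ such that, for all $x,x'\in X$ and all $k\ge0$:
\begin{itemize}
\item[(i)] $\ip{F(x)-F(x')}{x-x'}\ge\ip{D(x-x')}{x-x'}$;
\item[(ii)] $s_{n_k/4+1}(F'(x))\le\alpha_{k+3}/4$;
\item[(iii)] $v_k^2:=\alpha_k^{-1}\tr\bigl(\Sigma(D+\alpha_kI)^{-1}\bigr)\le H^2n_k\nu_{n_k}/\alpha_k^2$.
\end{itemize}
\end{assumption}

Condition (iii) is an analogue for covariances of the Muckenhoupt conditions in \cite{kn}. No tangential cone condition, range invariance or smallness of the nonlinearity is assumed.

\begin{theorem}\label{thm:col}
Let Assumption~\ref{ass:col} hold, and put
\[
\pi_k:=\sum_{l\ge k}\Bigl(2\,(3/4)^{n_l/2}+\sqrt2\,e^{-\tau_l^2/(16H^2)}\Bigr).
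\]
Then $\pi_k\to0$, and Rule~\ref{rule2} is almost surely well defined. For every solution $x^\dg$, every $k\le K$ and every $t>0$, with probability at least $1-\pi_k-3e^{-t^2/4}$,
\begin{equation}\label{eq:col}
\|x_{k_*}^\delta-x^\dg\|\le\tau_k\bigl(11\,b(\alpha_k)+36\,t\,\sigma v_k\bigr).
\end{equation}
\end{theorem}

\begin{proof}
The series converges because $n_l\ge l+1$ and $\tau_l^2\ge\log^2(l+1)$. Write
\[
N_l:=\|x_l^\delta-x_{\alpha_l}(y)\|,\qquad\psi_l:=\|x_{l+3}^\delta-x_l^\delta\| .
\]

\emph{Upper bound for $N_l$.} Let $h:=x_l^\delta-x_{\alpha_l}(y)$. Subtracting the two equations \eqref{eq:lav} and using (i) gives $\ip{(D+\alpha_lI)h}h\le\ip\xi h$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:energy}
N_l^2\le\alpha_l^{-1}\ip{(D+\alpha_lI)^{-1}\xi}{\xi}.
\end{equation}
The right-hand side has the law of $\sigma^2v_l^2\sum_jc_jg_j^2$, where the $g_j$ are standard normal, $c_j\ge0$ and $\sum_jc_j=1$. By convexity, $\EE\exp(\frac14\sum_jc_jg_j^2)\le\EE\exp(g_1^2/4)=\sqrt2$. Hence
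\begin{equation}\label{eq:Nup}
\PP(N_l>t\sigma v_l)\le\sqrt2\,e^{-t^2/4}\qquad(t>0).
\end{equation}

\emph{Lower bound for $\psi_l$.} Let $n:=n_l$, and let $W$ be spanned by the first $n$ eigenvectors of $\Sigma$. Since $\Sigma\ge\nu_nP$, the noise has the law of $\xi'+\sigma\sqrt{\nu_n}\,g$, where $g$ is standard normal in $W$ and $\xi'$ is an independent Gaussian element. By the layer-cake formula, $g$ is uniformly distributed on a ball whose random radius $\varrho$ has density proportional to $r^{n+1}e^{-r^2/2}$. Thus $\varrho^2$ has the law $\chi^2_{n+2}$, and Chernoff's bound gives
\[
\PP(\varrho^2<n/4)\le(e^{3/4}/4)^{n/2}\le(3/4)^{n/2}.
\]
By (ii) and Lemma~\ref{lem:apriori}, $d_{\alpha_{l+3}}\ge n/2$ everywhere. Condition on $\xi'$ and $\varrho$, and apply Lemma~\ref{lem:vol} with $\alpha=\alpha_l$, $q=8$, $d=n/2$, $z_0=y+\xi'$ and $\rho=\sigma\sqrt{\nu_n}\,\varrho$. It shows that $\alpha_l\psi_l>\rho$ except with probability $(3/4)^{n/2}$. By (iii), $\sigma\sqrt{n\nu_n}/(2\alpha_l)\ge\sigma v_l/(2H)$. Therefore
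\begin{equation}\label{eq:psilow}
\PP\Bigl(\psi_l<\frac{\sigma v_l}{2H}\Bigr)\le2\,(3/4)^{n_l/2}.
\end{equation}

\emph{Conclusion.} Use \eqref{eq:Nup} with $t=\tau_l/(2H)$, together with \eqref{eq:psilow}. With probability at least $1-\pi_k$,
\begin{equation}\label{eq:event}
N_l\le\frac{\tau_l\sigma v_l}{2H}\le m_l\qquad\text{for all }l\ge k .
\end{equation}
Almost surely \eqref{eq:event} holds for some $k$. Then $\theta(k)<\infty$, and $m_l\to\infty$ because $v_l$ is positive and nondecreasing. So $\theta$ has a minimizer even when $K=\infty$.

On the event \eqref{eq:event}, Lemma~\ref{lem:select} bounds the error by $3b(\alpha_k)+4\tau_k\psi_k$. Moreover $\psi_k\le2b(\alpha_k)+N_k+N_{k+3}$ and $v_{k+3}\le8v_k$. Two further applications of \eqref{eq:Nup} give \eqref{eq:col}.
\end{proof}

\begin{corollary}\label{cor:minimax}
Let $F$ be continuously Fr\'echet differentiable and satisfy Assumption~\ref{ass:col}(i), and let $\sup_xs_j(F'(x))=O(j^{-a})$. Suppose that $D$ and $\Sigma$ are diagonal in a common orthonormal basis, with entries of exact order $j^{-a}$ and $j^{-\omega}$ respectively, where $1<\omega<a+1$. Let $e_0=D^pv$ with $0<p\le1/2$. If $K=\infty$ or $\alpha_K\le\sigma^2$, then Rule~\ref{rule2} satisfies, in probability as $\sigma\to0$,
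\[
\|x_{k_*}^\delta-x^\dg\|=O\Bigl(\sigma^{\frac{2ap}{2ap+2a+1-\omega}}\log\log\frac1\sigma\Bigr).
\]
\end{corollary}

\begin{proof}
Condition (ii) holds with $n_k\asymp\alpha_k^{-1/a}$. Splitting the trace at $j=n_k$ gives
\[
v_k^2\asymp\frac1{\alpha_k}\sum_{j\le n_k}j^{a-\omega}+\frac1{\alpha_k^2}\sum_{j>n_k}j^{-\omega}\asymp\frac{n_k^{1-\omega}}{\alpha_k^2}.
\]
So (iii) holds, and $v_k\asymp\alpha_k^{-\beta}$ with $\beta:=1-(\omega-1)/(2a)\in(1/2,1)$. The argument for \eqref{eq:energy}, with $\alpha e_0$ in place of $\xi$, gives
\[
\|x_\alpha(y)-x^\dg\|^2\le\alpha\ip{(D+\alpha I)^{-1}e_0}{e_0}\le\alpha^{2p}\|v\|^2 .
\]
Apply Theorem~\ref{thm:col} with $\alpha_k\asymp\sigma^{1/(p+\beta)}$. For small $\sigma$ this index lies in the window, because $p+\beta>1/2$. Finally, $\pi_k\to0$ and $\tau_k=O(\log\log(1/\sigma))$.
\end{proof}

For $F=D$ the exponent is the usual minimax exponent of the Gaussian sequence model with known $\sigma$ and $\Sigma$; see \cite{cavalier}.

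\begin{remark}
Consider the operators $F(x)=A^*\varphi(Ax)$ of \cite{ss}, with $0<c_1\le\varphi'\le c_2$ on $\RR$. They satisfy (i) with $D=c_1A^*A$, and $s_j(F'(x))\le c_2s_j(A)^2$. So the hypotheses on $F$ in Corollary~\ref{cor:minimax} hold if $A$ is injective and $s_j(A)^2\asymp j^{-a}$. They remain true after adding any skew-adjoint linear operator with singular values $O(j^{-a})$.

The range of $F$ may be dense here. In that case \eqref{eq:jw} cannot hold along the whole sequence $(x_k^\delta)$. Indeed, \eqref{eq:firm} gives $\|r_\alpha(z)\|\le\|F(x)-z\|+2\alpha\|x-\bar x\|$ for every $x$, so the residual tends to zero with $\alpha$.
\end{remark}

\section{Conclusion}

For continuous monotone operators and noise ranging over an $n$-dimensional ball, the noise condition \eqref{eq:jw} can be replaced by a computable trace test. When the test is passed, Rule~\ref{rule} matches the oracle over its window, except on an exponentially small fraction of the ball. For a fixed proportion $d/n$ of residual degrees of freedom, large $C$ and long windows, no method improves on the order of that fraction: $C^{-d}$ for monotone operators and $C^{-2d}$ for linear ones.

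Two questions remain. When $d$ is much smaller than $n$, the bounds of Theorem~\ref{thm:veto} leave a gap of order $(n/d)^d$. Also, our proofs use monotonicity on the whole space, and it would be useful to have a version for operators that are monotone only near the solution.

\begin{thebibliography}{99}

\bibitem{bak} A.~B. Bakushinskii, \emph{Remarks on choosing a regularization parameter using the quasi-optimality and ratio criterion}, USSR Comput. Math. Math. Phys. \textbf{24} (1984), no.~4, 181--182.

\bibitem{bak-smir} A.~Bakushinsky and A.~Smirnova, \emph{Iterative regularization and generalized discrepancy principle for monotone operator equations}, Numer. Funct. Anal. Optim. \textbf{28} (2007), 13--25.

\bibitem{br} F.~Bauer and M.~Rei\ss, \emph{Regularization independent of the noise level: an analysis of quasi-optimality}, Inverse Problems \textbf{24} (2008), 055009.

\bibitem{bz} P.~C. Bellec and C.-H. Zhang, \emph{Second-order Stein: SURE for SURE and other applications in high-dimensional inference}, Ann. Statist. \textbf{49} (2021), 1864--1903.

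\bibitem{cavalier} L.~Cavalier, \emph{Nonparametric statistical inverse problems}, Inverse Problems \textbf{24} (2008), 034004.

\bibitem{eg} L.~C. Evans and R.~F. Gariepy, \emph{Measure Theory and Fine Properties of Functions}, CRC Press, 1992.

\bibitem{gl} A.~Goldenshluger and O.~Lepski, \emph{Bandwidth selection in kernel density estimation: oracle inequalities and adaptive minimax optimality}, Ann. Statist. \textbf{39} (2011), 1608--1632.

\bibitem{hanke-raus} M.~Hanke and T.~Raus, \emph{A general heuristic for choosing the regularization parameter in ill-posed problems}, SIAM J. Sci. Comput. \textbf{17} (1996), 956--972.

\bibitem{hkr} B.~Hofmann, B.~Kaltenbacher and E.~Resmerita, \emph{Lavrentiev's regularization method in Hilbert spaces revisited}, Inverse Probl. Imaging \textbf{10} (2016), 741--764.

\bibitem{jahn} T.~Jahn, \emph{Noise level free regularisation of general linear inverse problems under unconstrained white noise}, arXiv:2207.05997.

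\bibitem{jin-wang} Q.~Jin and W.~Wang, \emph{Analysis of the iteratively regularized Gauss--Newton method under a heuristic rule}, Inverse Problems \textbf{34} (2018), 035001.

\bibitem{kn} S.~Kindermann and A.~Neubauer, \emph{On the convergence of the quasioptimality criterion for (iterated) Tikhonov regularization}, Inverse Probl. Imaging \textbf{2} (2008), 291--299.

\bibitem{lepskii} O.~V. Lepskii, \emph{On a problem of adaptive estimation in Gaussian white noise}, Theory Probab. Appl. \textbf{35} (1990), 454--466.

\bibitem{ms} P.~Mahale and A.~Singh, \emph{Iterative Lavrentiev regularization method under a heuristic rule for nonlinear ill-posed operator equations}, Electron. Trans. Numer. Anal. \textbf{58} (2023), 450--469.

\bibitem{ss} A.~Singh and H.~Sharma, \emph{A noise-level-free parameter-choice rule for iterated Lavrentiev regularization of nonlinear potential monotone ill-posed problems}, arXiv:2610.26966.

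\bibitem{ssd} A.~Singh, H.~Sharma and K.~Davuluri, \emph{Iterated Lavrentiev regularization under random noise: variational source conditions and rates in expectation}, arXiv:2610.26965.

\bibitem{stein} C.~M. Stein, \emph{Estimation of the mean of a multivariate normal distribution}, Ann. Statist. \textbf{9} (1981), 1135--1151.

\bibitem{taut} U.~Tautenhahn, \emph{On the method of Lavrentiev regularization for nonlinear ill-posed problems}, Inverse Problems \textbf{18} (2002), 191--207.

\bibitem{tg} A.~N. Tikhonov and V.~B. Glasko, \emph{Use of the regularization method in non-linear problems}, USSR Comput. Math. Math. Phys. \textbf{5} (1965), no.~3, 93--107.

\bibitem{uz} A.~S. \"Ust\"unel and M.~Zakai, \emph{Transformation of Measure on Wiener Space}, Springer, 2000.

\bibitem{wahba} G.~Wahba, \emph{Spline Models for Observational Data}, SIAM, 1990.

\end{thebibliography}

\end{document}
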